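# Convergence Rate of the (1+1)-Evolution Strategy with Cauchy and Stable Mutations on Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the (1+1)-evolution strategy (ES) with success-based step-size adaptation when the mutation has independent symmetric $\gamma$-stable coordinates ($\gamma=1$ is Cauchy, $\gamma=2$ is Gaussian). The step-size factors are constants, with any target success probability below $1/2$.

On the sphere in sufficiently large dimension $d$, the rate with Cauchy mutation is almost surely $\exp(-\Theta(\log d/d^2))$ from every non-optimal initial point, against $\exp(-\Theta(1/d))$ with Gaussian mutation. The cause is that the error concentrates in a few coordinates.

For every positive definite Hessian $H$ and $1\le\gamma\le2$, we determine the expected time to halve the error from the worst initial point, up to constants if $\gamma>1$ and up to logarithms if $\gamma=1$. For diagonal $H$ with smallest eigenvalue $L$, it is $\mathrm{Tr}(H^{\gamma/2})^{2/\gamma}/L$.

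For Cauchy mutation and diagonal $H$, this is the square of the best time over all step-size rules, up to logarithms. That best time, $\mathrm{Tr}(H^{1/2})/\sqrt L$, is attained up to logarithms by multiplying the mutation by a random scalar whose law does not depend on the problem.

## 1 Introduction

**Background.** Replacing Gaussian mutation by independent Cauchy mutations of the coordinates is a well-known modification of evolutionary algorithms. It underlies fast evolution strategies and fast evolutionary programming [18, 19], and its purpose is to leave local optima by long jumps. An algorithm must also converge once it has found the right basin, so one needs to know what heavy tails cost on convex quadratic functions.

For Gaussian mutation, Morinaga et al. [11] showed, under conditions on the spectrum and the target success probability, that the logarithmic error of the (1+1)-ES falls by at least order $L/\mathrm{Tr}(H)$ per iteration. The trace enters as the mean of $z^{\mathrm T}Hz$, where $z$ is the mutation. With heavy tails this mean is infinite. Rotation invariance is also lost, so even on the sphere the speed depends on which directions the process visits. We ask what takes the place of $L/\mathrm{Tr}(H)$.

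**Related Work.** The Gaussian (1+1)-ES has been analyzed on the sphere [1], on quadratics with two distinct eigenvalues [9], on general quadratics [11], on smooth strongly convex functions [12], and on smooth nonconvex functions [8]. Our Section 4 uses the potential function method of [1], with the division into three step-size regimes from [11].

The closest work on heavy tails is by Rudolph [16], who studied local progress with idealized step sizes. He found that spherically symmetric Cauchy mutation has the Gaussian order of convergence, whereas independent Cauchy coordinates are slower. Hansen et al. [7] examined when heavy tails help on multimodal functions, and de Nobel et al. [5] compared mutation distributions experimentally. We know of no earlier proof of the order of the rate for heavy-tailed coordinates under the success rule.

Trying many step lengths on a logarithmic scale is a known substitute for a line search [6], and line searches in random directions are analyzed in [17]. Comparison-based methods can be accelerated by keeping auxiliary iterates [15]. The algorithms studied here keep only one point and one step size.

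**Contribution.** The step-size factors are independent of $d$ and $H$, and the target success probability is below $1/2$. This includes the 1/5 rule.

1. On the sphere, for large $d$ and every non-optimal initial point, Cauchy mutation has almost sure rate $\exp(-\Theta(\log d/d^2))$. Most of the time, a single coordinate carries a share of the error that does not vanish as $d$ grows (Theorem 10).
2. For every $H$ and $0<\gamma\le2$, the upper convergence rate is $\exp(-\Omega(1/K))$ for an explicit quantity $K$, which equals $\mathrm{Tr}(H)/L$ at $\gamma=2$ (Theorem 8). The worst-case halving time is $\Theta(K)$ for $\gamma>1$, and is $K$ up to a factor $O(\log^2(2K))$ for $\gamma=1$ (Theorem 11).
3. Multiplying the mutation by a log-Cauchy scalar replaces $K$ by an explicit $\tau\le K$, at the cost of a factor $\log^2(2\tau)$ (Theorem 8). For diagonal $H$ and $\gamma\le1$, no step-size rule improves on $\tau$ in worst-case halving time by more than a logarithm (Theorem 12).

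For diagonal $H$ with eigenvalues $\lambda_i$, the worst-case halving times are as follows, up to logarithms in the last two rows.

| Mutation | Halving time | $H=I$ | $H=\mathrm{diag}(\xi I_{d/2},I_{d/2})$, $\xi\ge1$ |
|---|---|---|---|
| Gaussian | $\sum_i\lambda_i/L$ | $d$ | $d\xi$ |
| Cauchy | $(\sum_i\sqrt{\lambda_i/L})^2$ | $d^2$ | $d^2\xi$ |
| Cauchy times a log-Cauchy scalar | $\sum_i\sqrt{\lambda_i/L}$ | $d$ | $d\sqrt\xi$ |

The first result cannot come from a uniform one-step bound, because progress of order $1/d$ is available when all coordinates have similar size. We show that fast progress makes $\log(\|m\|_q/\|m\|_2)$ drift upward, where $m$ is the search point and $q$ is a large constant. This quantity is bounded, so fast progress cannot last.

**Organization.** Section 2 defines the algorithm and the quantities $K$ and $\tau$. Section 3 collects one-step estimates. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses them. Proposition 1 and the lemmas are proved in the appendix.

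## 2 Formulation

### 2.1 Algorithm

Fix $\gamma\in(0,2]$. Let $z\in\mathbb R^d$ have independent coordinates with $\mathbb E e^{\mathrm i s z_i}=e^{-|s|^\gamma}$. The *plain mutation* is $z$. The *mixed mutation* is $e^\zeta z$, where $\zeta$ is an independent standard Cauchy scalar. The mutation is plain unless stated otherwise.

**Algorithm 1** ((1+1)-ES with the success rule of [10, 14]). Start from $m_0\in\mathbb R^d$ and $\sigma_0>0$. For $t=0,1,\dots$, draw an independent mutation $z_t$ and set
$$
(m_{t+1},\sigma_{t+1})=\begin{cases}(m_t+\sigma_tz_t,\ \alpha_\uparrow\sigma_t)&\text{if }f(m_t+\sigma_tz_t)\le f(m_t),\\ (m_t,\ \alpha_\downarrow\sigma_t)&\text{otherwise.}\end{cases}
$$

We assume $\alpha_\uparrow>1>\alpha_\downarrow>0$, put $\ell=\log(\alpha_\uparrow/\alpha_\downarrow)$, and assume
$$p_{\rm target}:=\log(1/\alpha_\downarrow)/\ell<1/2 .$$
The letters $c,C$ denote positive constants that depend only on $\gamma,\alpha_\uparrow,\alpha_\downarrow$ and may change from line to line. "Large $d$" means $d\ge C$. We write $s_+=\max\{s,0\}$ and $\log^+s=(\log s)_+$.

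### 2.2 Convergence Rate

Place the optimum at the origin, with value $0$, and let $m_0\ne0$. As in [11], the upper and lower convergence rates are $\exp(-A^{\sup})$ and $\exp(-A^{\inf})$, where
$$
A^{\sup}=-\limsup_{t\to\infty}\frac{\log\|m_t\|_2}{t},\qquad A^{\inf}=-\liminf_{t\to\infty}\frac{\log\|m_t\|_2}{t}.
$$
We treat these as random variables and bound them almost surely. We use the strong law for martingales [4]: averages of martingale differences with uniformly bounded second moments tend to zero almost surely.

As in [9], we also consider the *halving time* $T=\inf\{t:f(m_t)\le f(m_0)/2\}$.

### 2.3 Problem

Let $f(x)=x^{\mathrm T}Hx$, where $H$ is positive definite with smallest eigenvalue $L$. The algorithm is invariant under translations and strictly increasing transformations of $f$, so these are covered as well. In the definition of the rates, $\log\|m_t\|_2$ may be replaced by $\frac12\log f(m_t)$.

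Define
$$
D=\Big(\sum_iH_{ii}^{\gamma/2}\Big)^{2/\gamma},\qquad w_i=(H_{ii}/D)^{\gamma/2},
$$
so that $\sum_iw_i=1$, and
$$
K=\max_{m\ne0}\frac{D\,f(m)}{\|Hm\|_\gamma^2},\qquad \tau=\max_{m\neq0}\frac{f(m)}{\sum_iw_i(Hm)_i^2/H_{ii}} .
$$

**Proposition 1.** We have $1\le\tau\le K\le\tau^{2/\gamma}$, $K\ge d^{2/\gamma}$, and
$$\sqrt{Df(m)/K}\le\|Hm\|_\gamma\le\sqrt{Df(m)} .\tag{1}$$
If $\gamma=2$, then $K=\tau=\mathrm{Tr}(H)/L$. If $\gamma=1$, then $K=(\sum_i\sqrt{H_{ii}})^2\max_i(H^{-1})_{ii}$. If $H$ is diagonal, then $\tau=\sum_i(\lambda_i/L)^{\gamma/2}$ and $K=\tau^{2/\gamma}$.

The *worst-case halving time* is $\mathcal T(H)=\sup_{m_0\ne0}\mathbb E\,T$, where $\sigma_0=\|Hm_0\|_\gamma/D$. This choice puts the initial step size at its natural scale (Lemma 2), so that $\mathcal T(H)$ does not measure recovery from a poor $\sigma_0$.

## 3 Lemmas

Fix a state $(m,\sigma)$ with $m\ne0$, and denote the next state by $(m',\sigma')$. One-step expectations are conditional on $(m,\sigma)$. Write $f=f(m)$, $g=Hm$, and
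$$
b=\sigma\|g\|_\gamma,\qquad u=b+\sigma^2D,\qquad \nu=\sigma^2D/b .
$$
Let $G$ be $f$ minus the value of the candidate, let $P=\Pr[G\ge0]$, and let $J=\log(f/f(m'))$. Then $\min\{J,1\}\ge G_+/f$. For plain mutation,
$$
G=-b\,(2Z+\nu Q),\qquad Z=g^{\mathrm T}z/\|g\|_\gamma,\quad Q=z^{\mathrm T}Hz/D,
$$
and $Z$ has the law of one coordinate of $z$. The first lemma shows that $\nu$ acts as a normalized step size, uniformly in $H$ and $d$.

**Lemma 2.** For plain mutation the following hold.

(a) $\mathbb E|Z|^{\gamma/4}+\mathbb EQ^{\gamma/4}\le C$, and $\Pr[Q\le s]\le C\sqrt s$ for $s>0$. For $s\ge1$, $\Pr[\,|Z|/Q\notin[1/s,s]\,]\le Cs^{-\gamma/8}$.

(b) $\frac12-C\nu^{\gamma/8}\le P\le C\nu^{-\gamma/8}$.

(c) $\Pr[|G|\le s]\le C\sqrt{s/u}$ for $s>0$. This also holds when $m=0$.

Put
$$
\mu=1-\alpha_\downarrow^2,\qquad p_-=\min\Big\{\frac{p_{\rm target}}2,\frac{\mu}{8\alpha_\uparrow^2}\Big\},\qquad p_+=\frac{p_{\rm target}}2+\frac14 .
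$$
Call a state *active* if $P\ge p_-$. Every inactive state satisfies
$$2\alpha_\uparrow^2P-\mu(1-P)\le-\mu/2. \tag{2}$$

**Corollary 3.** There is a constant $\nu_0\in(0,1]$ such that, for both mutations, $\nu\le\nu_0$ implies $P\ge p_+$, and active states satisfy $\nu\le C$. For plain mutation, active states also satisfy $\mathbb E\min\{G_+,u\}\ge cu$.

*Proof.* Given $\zeta$, mixed mutation is plain mutation with $\nu$ replaced by $\nu e^\zeta$. The first two claims therefore follow from Lemma 2(b), after restricting $\zeta$ to a bounded interval of probability close to one. By Lemma 2(c), an active state has $\Pr[G\ge\delta u]\ge p_-/2$ for a small constant $\delta\le1$. ∎

The next lemma bounds the gain of an exact line search in the direction $z$.

**Lemma 4.** The variable $\Gamma=(g^{\mathrm T}z)^2/z^{\mathrm T}Hz$ satisfies $\Gamma\le f$ and $\mathbb E\Gamma\ge2f/(\pi\tau)$.

The last two lemmas concern **plain Cauchy mutation on the sphere**, that is, $\gamma=1$ and $H=I$. Then $D=K=d^2$ and $b=\sigma\|m\|_1$. Put
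$$x_i=|m_i|,\qquad y=\sigma^2d^2/f,\qquad r=u/f .$$
We will use
$$r=y+b/f,\qquad (b/f)^2\le y/d,\qquad \sigma/\|m\|_2=\sqrt y/d. \tag{3}$$

**Lemma 5.** There is an absolute constant $C_1$ such that
$$
\mathbb EG_+\ge\mathbb E\min\{G_+,u\}+\frac{2\sigma}{\pi}\sum_ix_i\log^+\frac{x_i^2}{C_1u}.
$$

Define $j(\eta)=4\sqrt\eta$ for $0\le\eta\le1$, and $j(\eta)=4+\log\eta$ for $\eta\ge1$.

**Lemma 6.** We have $\mathbb EJ^2\le C$. Moreover, there is an absolute constant $C_2$ with the following property. For every $q\ge2$ and $\varepsilon>0$ there is $B=B(q,\varepsilon)$ such that, for $d\ge B$,
$$
\mathbb E\log\frac{\|m\|_q}{\|m'\|_q}\le\frac{\sigma}{\pi f}\sum_ix_i\,j\Big(\frac{C_2x_i^2}{qu}\Big)+\varepsilon r+\frac B{d^2},\tag{4}
$$
$$
\mathbb E\big[J\,\mathbb I\{J>\log2\}\big]\le\varepsilon r+\frac B{d^2}.\tag{5}
$$

After division by $2f$, Lemma 5 bounds the expected decrease of $\log\|m\|_2$ from below. Its logarithmic term then has exactly the coefficient that appears in (4). Section 5.1 rests on this cancellation.

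## 4 Upper Convergence Rate Bound

### 4.1 Potential Function

Define the reference step size $\bar\sigma(m)=\nu_0\sqrt{f(m)/(KD)}$. By (1),
$$\frac{\nu_0\,\sigma}{\sqrt K\,\bar\sigma}\le\nu\le\frac{\nu_0\,\sigma}{\bar\sigma}.\tag{6}$$
In particular, $\sigma\le\bar\sigma$ implies $P\ge p_+$. Call a state *productive* if it is active and $\sigma>e^{-2\ell}\bar\sigma$. For $\omega\in(0,1]$, set
$$
V=\log f+v|X|,\qquad X=\ell+\log(\sigma/\bar\sigma),\qquad v=\frac{\omega}{4(1+\ell)} .
$$

### 4.2 Expected Potential Decrease

Outside the productive states, the step-size update lowers $|X|$ in expectation. It is therefore enough to bound the gain at productive states.

**Lemma 7.** For either mutation, suppose that $\mathbb EG_+\ge\omega f$ at every productive state. Then $V$ decreases by at least $c\omega$ in expectation at every state, $A^{\sup}\ge c\omega$ almost surely, and $\mathcal T(H)\le C(1/\omega+\log K)$.

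### 4.3 Main Theorem

**Theorem 8 (Upper convergence rate bound).** Let $0<\gamma\le2$, let $H$ be positive definite, and let $m_0\ne0$ and $\sigma_0>0$.

(a) With plain mutation, $A^{\sup}\ge c/K$ almost surely, and $\mathcal T(H)\le CK$.

(b) With plain mutation, $\gamma=1$, $H=I$ and large $d$, we have $A^{\sup}\ge c\log d/d^2$ almost surely.

(c) With mixed mutation, $A^{\sup}\ge c/(\tau\log^2(2\tau))$ almost surely, and $\mathcal T(H)\le C\tau\log^2(2\tau)$.

*Proof.* We fix a productive state and verify the hypothesis of Lemma 7. The term $\log K$ is absorbed by Proposition 1.

(a) Corollary 3 and (1) give $\mathbb EG_+\ge cb\ge c\bar\sigma\sqrt{Df/K}\ge cf/K$.

(b) Rescale so that $f=1$. Then $\sigma\ge c/d^2$ and $\|m\|_1\ge1$. If $\|m\|_1\ge\log d$ or $\sigma\ge\log d/d^2$, Corollary 3 gives $\mathbb EG_+\ge cb\ge c\log d/d^2$.

Otherwise $u\le2\log^2d/d^2$. The coordinates with $x_i<1/(2\log d)$ contribute at most $1/2$ to $f$, so the remaining ones satisfy $\sum x_i\ge\sum x_i^2\ge1/2$. Each of these has $x_i^2/(C_1u)\ge d$ for large $d$. Lemma 5 gives $\mathbb EG_+\ge(\sigma/\pi)\log d\ge c\log d/d^2$.

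(c) Corollary 3, (6) and Proposition 1 give $c\tau^{-1/\gamma}\le\nu\le C$. Given $z$ with $g^{\mathrm T}z<0$, the best step length is $\sigma^*=\sigma|Z|/(\nu Q)$, and every length in $[\sigma^*/2,\sigma^*]$ gains at least $\frac34\Gamma$. The length $\sigma e^\zeta$ falls in this interval with probability at least $c/(1+\log^2(\sigma^*/\sigma))$.

By Lemma 2(a), $|\log(\sigma^*/\sigma)|\le C\log(2\tau)$ outside an event of probability at most $1/(2\pi\tau)$. By Lemma 4 and symmetry, $\mathbb E[\Gamma\,\mathbb I\{g^{\mathrm T}z<0\}]\ge f/(\pi\tau)$. Since $\Gamma\le f$, the exceptional event contributes at most $f/(2\pi\tau)$ to this expectation. Hence $\mathbb EG_+\ge cf/(\tau\log^2(2\tau))$. ∎

At $\gamma=2$, part (a) gives the bound of [11] for constant step-size factors, without a condition on $\mathrm{Tr}(H^2)/\mathrm{Tr}(H)^2$. The quantity $1/\tau$ in part (c) is Nesterov's rate [13] for coordinate descent that picks coordinate $i$ with probability $w_i$. Here those probabilities arise from the tails of the mutation, and the algorithm does not know them.

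## 5 Lower Convergence Rate Bound

### 5.1 Cauchy Mutation on the Sphere

Let $\gamma=1$ and $H=I$. For $q\ge2$, define
$$
\Lambda=\log\frac{\|m\|_q}{\|m\|_2}\in\big[-\tfrac12\log d,\,0\big],\qquad \Psi=\log(1+y),\qquad \hat r=\min\{r,1\}.
$$
The function $\Lambda$ measures how concentrated $m$ is, and $\Psi$ penalizes large step sizes. Write $\Delta$ for a one-step increment, and $\mathbb I_{\rm act}$ for the indicator of an active state.

**Lemma 9.** There are positive constants $c_1,c_2,C_3$ such that, for every $\varepsilon>0$, one can choose $q$ and $B$ independently of $d$ so that every state in dimension $d\ge B$ satisfies
$$\mathbb E\Delta\Lambda\ge(c_1\mathbb I_{\rm act}-\varepsilon)\,\hat r-B/d^2,\tag{7}$$
$$\mathbb E\Delta\Psi\le(C_3\mathbb I_{\rm act}-c_2)\,\hat r+B/d^2,\tag{8}$$
$$\mathbb EJ\le B\,(\hat r\log d+1/d^2).\tag{9}$$

**Theorem 10 (Rate on the sphere).** Consider plain Cauchy mutation with $H=I$ and large $d$. For every $m_0\ne0$ and $\sigma_0>0$, almost surely,
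$$
c\,\frac{\log d}{d^2}\le A^{\sup}\le A^{\inf}\le C\,\frac{\log d}{d^2}.\tag{10}
$$
For every $t$,
$$
\mathbb E\log\frac{f(m_0)}{f(m_t)}\le C\log d\cdot\Big(\frac t{d^2}+\log d+\log\Big(1+\frac{\sigma_0^2d^2}{f(m_0)}\Big)\Big).\tag{11}
$$
For every $k\ge1$,
$$
\limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr\big[\|m_t\|_1>k\|m_t\|_2\big]\le Ck^{-c}.\tag{12}
$$

*Proof.* The first inequality in (10) is Theorem 8(b). Apply Lemma 9 with $\varepsilon=c_1c_2/(2C_3)$, which fixes $q$ and $B$ as constants. By (7) and (8), the function $W=(C_3/c_1)\Lambda-\Psi$ satisfies
$$W\le0,\qquad \mathbb E\Delta W\ge\tfrac12c_2\hat r-C/d^2.\tag{13}$$
Set $\widetilde V=\log f+(2B/c_2)(\log d)\,W$. By (9) and (13),
$$\widetilde V\le\log f,\qquad\mathbb E\Delta\widetilde V\ge-C\log d/d^2 .$$
Summing over iterations gives (11). We have $|\Delta\Lambda|\le\log d$, $|\Delta\Psi|\le2\ell+J$ and $\mathbb EJ^2\le C$, so the increments of $\widetilde V$ have second moments bounded uniformly in $t$. The strong law gives $\liminf_t\widetilde V_t/t\ge-C\log d/d^2$, which completes (10).

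For (12), summing (13) first gives
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\hat r_t\le C/d^2.$$
Next, since $p_+>p_{\rm target}$, there is a constant $\beta>0$ with $\kappa:=p_+\alpha_\uparrow^{-\beta}+(1-p_+)\alpha_\downarrow^{-\beta}<1$. Let $U=(\bar\sigma/\sigma)^\beta$. The value $\bar\sigma$ never increases, and $U\ge1$ implies $P\ge p_+$. Hence $\mathbb EU'\le\kappa U+\alpha_\downarrow^{-\beta}$, and so $\limsup_t\mathbb EU_t\le C$.

Finally,
$$r\ge\frac bf=\frac{\nu_0}{d^2}\cdot\frac\sigma{\bar\sigma}\cdot\frac{\|m\|_1}{\|m\|_2}.$$
If $\|m\|_1>k\|m\|_2$, then $k<\sqrt d$, and either $U>k^{\beta/2}$ or $\hat r\ge\nu_0\sqrt k/d^2$. Markov's inequality for these two events gives (12). ∎

If $\|m\|_1\le k\|m\|_2$, then one coordinate carries at least a fraction $1/k^2$ of $f(m)$. For a uniformly random direction, $\|m\|_1/\|m\|_2$ has order $\sqrt d$. Thus (12) shows that the error concentrates, even from the initial point $(1,\dots,1)$. By (11), a favorable initial point with $\sigma_0\le\|m_0\|_2$ is worth only $O(\log^2d)$ in expected logarithmic error.

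### 5.2 General Convex Quadratic Functions

The function $h(s)=\mathbb E\min\{1,s|Z|\}$ is increasing and concave, with $h(0)=0$. The tail bound $\Pr[|Z|>s]\le Cs^{-\gamma}$ gives
$$
h(s)\le\begin{cases}Cs&\gamma>1,\\ Cs\log(2+1/s)&\gamma=1,\\ Cs^\gamma&\gamma<1.\end{cases}\tag{14}
$$

**Theorem 11 (Halving time).** For plain mutation and every positive definite $H$ in every dimension,
$$
cK\le\mathcal T(H)\le CK\quad(1<\gamma\le2),\qquad \frac{cK}{\log^2(2K)}\le\mathcal T(H)\le CK\quad(\gamma=1).
$$

*Proof.* The upper bounds are Theorem 8(a).

At an inactive state, (2) gives $\mathbb E\sigma'^2\le(1-\mu/2)\sigma^2$. At an active state, $\sigma'\le\alpha_\uparrow\sigma$, and Corollary 3 gives $\mathbb EG_+\ge c\sigma^2D$. For a sufficiently large constant $C_0$, every state therefore satisfies
$$\mathbb E[C_0f(m')+\sigma'^2D]\le C_0f(m)+\sigma^2D-\tfrac\mu2\sigma^2D .$$
Take $m_0$ attaining the maximum that defines $K$, scaled so that $f(m_0)=1$. Then $g_0=Hm_0$ has $\|g_0\|_\gamma^2=D/K$, and $\sigma_0^2D=1/K\le1$. Summing over iterations gives
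$$D\sum_{t\ge0}\mathbb E\sigma_t^2\le C.\tag{15}$$

We have $g_0^{\mathrm T}m_0=1$, while the Cauchy–Schwarz inequality gives $g_0^{\mathrm T}m_T\le2^{-1/2}$. Hence $T\le n$ implies $\sum_{t<n}\min\{1,\sigma_t|g_0^{\mathrm T}z_t|\}\ge1/4$. By Markov's inequality, concavity of $h$, and (15),
$$
\Pr[T\le n]\le4\sum_{t<n}\mathbb E\,h\big(\sigma_t\sqrt{D/K}\big)\le4n\,h\big(C/\sqrt{nK}\big).
$$
By (14), this is at most $1/2$ for $n\le cK$ when $\gamma>1$, and for $n\le cK/\log^2(2K)$ when $\gamma=1$. Since $T\ge1$, the lower bounds follow. ∎

### 5.3 Arbitrary Step-Size Rules

**Theorem 12.** Let $0<\gamma\le1$, let $d\ge2$, and let $H$ be diagonal with $H_{11}=L$. Start on the first coordinate axis. Keep the plain mutation and the selection of Algorithm 1, but let $\sigma_t$ be chosen by any rule before $z_t$ is drawn. The rule may be randomized and may know $H$. Then $\mathbb E\,T\ge c\tau$ if $\gamma<1$, and $\mathbb E\,T\ge c\tau/\log(2\tau)$ if $\gamma=1$.

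*Proof.* Scale so that $f(m_0)=1$. Condition on the past and on the current step size $\sigma$, and put $s=\sigma\sqrt D$.

An accepted step joins two points with $f\le1$, so it satisfies $\sigma^2\sum_{i\ge2}H_{ii}z_i^2\le4$. This event is independent of the first coordinate of $z$. Since $w_1\le1/2$, Lemma 2(a), applied to the last $d-1$ coordinates, bounds its probability by $C\min\{1,1/s\}$.

The proposed change in the first coordinate of $H^{1/2}m$ has the law of $s\tau^{-1/\gamma}Z$. Thus the absolute value of the actual change, truncated at $1$, has expectation at most
$$C\min\{1,1/s\}\,h(s\tau^{-1/\gamma})\le Ch(\tau^{-1/\gamma}).$$
This coordinate must move by more than $1/4$ to halve $f$. Hence $\Pr[T\le n]\le Cn\,h(\tau^{-1/\gamma})$, and (14) finishes the proof. ∎

The factor $e^\zeta$ can be regarded as part of the step size, so Theorem 12 also covers mixed mutation. For diagonal $H$ and $\gamma\le1$, the halving time in Theorem 8(c) is therefore optimal up to logarithms.

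## 6 Discussion

**Conclusion.** Under the success rule with constant factors, and for $1\le\gamma\le2$, the quantity $K$ takes the place of $\mathrm{Tr}(H)/L$ as the worst-case halving time, up to logarithms at $\gamma=1$. For Cauchy mutation on the high-dimensional sphere, the process moves to the slow states by itself, and the asymptotic slowdown relative to Gaussian mutation has order $d/\log d$.

**Discussion.** For diagonal $H$ we have $K\ge\mathrm{Tr}(H)/L$. Under the success rule, tails with $1\le\gamma<2$ thus give no worst-case gain on separable quadratics, apart from possible logarithms at $\gamma=1$.

They can give a gain on nonseparable quadratics. Let $H$ be block diagonal, with the $1\times1$ block $d^2$ and the block $(I_{d-1}+\mathbf 1\mathbf 1^{\mathrm T})^{-1}$. Then $\mathrm{Tr}(H)/L\ge d^3$, whereas $K\le8d^2$ at $\gamma=1$. By Theorem 11, Cauchy mutation improves the worst-case halving time by a factor of order at least $d$.

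For Cauchy mutation and diagonal $H$, the identity $K=\tau^2$ shows that the success rule squares the best attainable time, up to logarithms. Informally, a fixed success probability is sustained by many tiny improvements, at a step size that makes useful long jumps rare. This comparison concerns algorithms with a single step size. Methods that learn one scale per coordinate are outside its scope.

**Future Work.** We have matching almost sure rates only for Cauchy mutation on the sphere. The lower bounds of Theorems 11 and 12 concern one halving from an unfavorable initial point. We conjecture that the almost sure rate on the sphere is $\exp(-\Theta(d^{-2/\gamma}))$ for $1<\gamma<2$. For $\gamma<1$, we do not claim that Theorem 8(a) is tight. Step-size factors that depend on $d$ also remain to be treated.

## A Proof

We use two known facts.

**Gaussian mixture representation [3].** One can write $z_i=\sqrt{2\Theta_i}\,N_i$, where all variables are independent, the $N_i$ are standard normal, and $\Theta_i>0$ satisfies $\mathbb Ee^{-s\Theta_i}=e^{-s^{\gamma/2}}$. The variable $\Theta_1$ has finite moments of every real order below $\gamma/2$. For $a_i\ge0$, the sum $\sum a_i\Theta_i$ has the law of $(\sum a_i^{\gamma/2})^{2/\gamma}\Theta_1$.

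**Carbery–Wright inequality [2].** A nonzero polynomial $p$ of degree at most two in independent standard normal variables satisfies $\Pr[|p|\le s]\le C\sqrt s\,(\mathbb Ep^2)^{-1/4}$, with an absolute constant $C$.

### A.1 Proof of Proposition 1

Let $g=Hm$ and $\rho_i=g_i^2/(H_{ii}f(m))$. The Cauchy–Schwarz inequality gives $\rho_i\le1$. We have
$$
\frac{\|g\|_\gamma^2}{Df(m)}=\Big(\sum w_i\rho_i^{\gamma/2}\Big)^{2/\gamma},\qquad \frac1\tau=\min_m\sum w_i\rho_i,
$$
and
$$\sum w_i\rho_i\le\sum w_i\rho_i^{\gamma/2}\le\Big(\sum w_i\rho_i\Big)^{\gamma/2}\le1.$$
This proves (1) and $1\le\tau\le K\le\tau^{2/\gamma}$.

Next, $K=D\max_g g^{\mathrm T}H^{-1}g/\|g\|_\gamma^2$. Taking for $g$ the coordinate vector with the smallest $H_{ii}$, and using $(H^{-1})_{ii}\ge1/H_{ii}$, gives $K\ge d^{2/\gamma}$. For $\gamma=2$ the maximum is $1/L$. For $\gamma=1$ it is attained at a vertex of the $\ell_1$ ball, by convexity.

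For diagonal $H$ we have $\sum\rho_i=1$, so $\tau=1/\min_iw_i$. The corresponding coordinate axis attains $K=\tau^{2/\gamma}$. ∎

### A.2 Proof of Lemma 2

(a) The conditional mean $\mathbb E[Q\mid\Theta]=2\sum H_{ii}\Theta_i/D$ has the law of $2\Theta_1$. Jensen's inequality gives $\mathbb EQ^{\gamma/4}\le C$. The Carbery–Wright inequality, applied conditionally on $\Theta$, gives $\Pr[Q\le s]\le C\sqrt s\,\mathbb E\Theta_1^{-1/2}$.

The stable variable $Z$ has a bounded density and a finite moment of order $\gamma/4$. If $|Z|/Q\notin[1/s,s]$, then $|Z|$ or $Q$ lies outside $[s^{-1/2},s^{1/2}]$. This has probability at most $Cs^{-\gamma/8}$.

(b) Up to a null event, success means $Z<0$ and $|Z|/Q\ge\nu/2$. Apply (a).

(c) Given $\Theta$, the gain $G$ is a quadratic polynomial in $N$, and its odd and even parts are orthogonal. The $L^2$ norm of the odd part is $2\sigma(2\sum g_i^2\Theta_i)^{1/2}$, which has the law of $2b\sqrt{2\Theta_1}$. The $L^2$ norm of the even part is at least $2\sigma^2\sum H_{ii}\Theta_i$, which has the law of $2\sigma^2D\,\Theta_1$. Apply the Carbery–Wright inequality, using the odd part if $b\ge\sigma^2D$ and the even part otherwise, and average over $\Theta$. ∎

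### A.3 Proof of Lemma 4

The Cauchy–Schwarz inequality gives both $\Gamma\le f$ and
$$
\mathbb E[\Gamma\mid\Theta]\ge\frac{(\mathbb E[\,|g^{\mathrm T}z|\mid\Theta])^2}{\mathbb E[z^{\mathrm T}Hz\mid\Theta]}=\frac2\pi\,\frac{\sum_i g_i^2\Theta_i}{\sum_k H_{kk}\Theta_k}.
$$
Writing $1/a=\int_0^\infty e^{-sa}ds$ and differentiating the Laplace transform of $\Theta_i$, we obtain
$$
\mathbb E\frac{H_{ii}\Theta_i}{\sum_kH_{kk}\Theta_k}=\int_0^\infty\frac\gamma2H_{ii}^{\gamma/2}s^{\gamma/2-1}e^{-(sD)^{\gamma/2}}ds=w_i .
$$
Thus $\mathbb E\Gamma\ge\frac2\pi\sum w_ig_i^2/H_{ii}\ge2f/(\pi\tau)$. ∎

### A.4 Proof of Lemma 5

In this proof and the next, assume by symmetry that $m_i=x_i\ge0$. The variables $\delta_i=\sigma z_i$ have density $\sigma/(\pi(\sigma^2+t^2))$. We have $G=\sum G_i$, where the $G_i=x_i^2-(x_i+\delta_i)^2$ are independent.

*Separating the large gains.* Put
$$\hat G_i=G_i\,\mathbb I\{G_i>u\},\qquad R=u+\Big(\sum_k(\hat G_k-G_k)\Big)_+ ,$$
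and define $R_i$ like $R$, with the term $k=i$ omitted. Then
$$
(G-u)_+\ge\Big(\sum_i\hat G_i-R\Big)_+\ge\sum_i(\hat G_i-R)_+=\sum_i(G_i-R_i)_+ .\tag{16}
$$
The second inequality holds because $\hat G_i\ge0$ and $R\ge0$. For the equality, note that $R=R_i$ when $G_i>u$, and that both $i$-th terms vanish otherwise.

*Size of $R_i$.* The variable $R_i$ is independent of $G_i$, and
$$R_i\le u+|G-G_i|+\sum_k\hat G_k.$$
Lemma 2(a), applied to the other coordinates, gives $\mathbb E|G-G_i|^{1/4}\le Cu^{1/4}$. Since $G_k\le2x_k|\delta_k|$, we also have $\mathbb E\hat G_k^{1/4}\le C\sigma x_ku^{-3/4}$. These bounds sum to at most $Cu^{1/4}$. By subadditivity of the fourth root, $\mathbb E(R_i/u)^{1/4}\le C$, and so $\mathbb E\log(R_i/u)\le C$.

*One coordinate.* Let $x=x_i>0$ and $u\le\rho\le x^2$, so that $\sigma\le\rho/x$. Then
$$
\begin{aligned}
\mathbb E(G_i-\rho)_+&\ge\int_{\rho/x}^x\frac{(2xt-t^2-\rho)\,\sigma}{\pi(\sigma^2+t^2)}\,dt\\
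&\ge\frac{\sigma x}\pi\Big(\log\frac{x^4}{2\rho^2}-2\Big)\ge\frac{2\sigma x}\pi\Big(\log\frac{x^2}\rho-2\Big).
\end{aligned}
$$
The final bound also holds for $\rho>x^2$, where it is negative. Substitute $\rho=R_i$ and average. Since the left side is nonnegative, we get
$$\mathbb E(G_i-R_i)_+\ge\frac{2\sigma x_i}\pi\log^+\frac{x_i^2}{C_1u}.$$
The lemma follows from (16) and $G_+=\min\{G_+,u\}+(G-u)_+$. ∎

### A.5 Proof of Lemma 6

Projecting the candidate onto $m$ gives $J\le2\log^+(1/|1+(b/f)Z|)$. A centered Cauchy variable of any scale has density at most $1/\pi$ outside $[-\frac12,\frac12]$. Hence $\mathbb EJ^2\le C$.

Now let $d\ge2$. Sums over $i$ below are restricted to $x_i>0$, although $G$ still includes all coordinates. Define
$$
a_i=\frac{x_i^q}{\|m\|_q^q},\qquad\varphi(t)=\min\{|1+t|^q-1,\,1\},\qquad\xi_i=\varphi(\delta_i/x_i),\qquad S=\sum a_i\xi_i .
$$
Then $\|m+\sigma z\|_q^q\ge(1+S)\|m\|_q^q$, and $S>-1$ almost surely. With $I=\mathbb I\{G\ge0\}$ and $\psi(S)=S-\log(1+S)\ge0$,
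$$
q\log\frac{\|m\|_q}{\|m'\|_q}\le-I\log(1+S)\le-IS+\psi(S).\tag{17}
$$
The ratio $a_i/x_i^2$ is nondecreasing in $x_i$. Chebyshev's sum inequality therefore gives, for every nonincreasing function $\chi$,
$$\sum a_i\chi(x_i)\le\frac1f\sum x_i^2\chi(x_i).\tag{18}$$

*The linear term.* Fix $i$, and write $x=x_i$ and $s=\sigma/x$. Let $F(a)=\Pr[G-G_i\ge-a]$, so that $\mathbb E[I\xi_i]=\mathbb E[\xi_iF(G_i)]$. For $t>0$, the two values $\delta_i=\mp xt$ together contribute to $-\mathbb E[I\xi_i]$ the integrand
$$-\varphi(-t)\,F\big(x^2(2t-t^2)\big)-\varphi(t)\,F\big(-x^2(2t+t^2)\big),$$
against the density $s/(\pi(s^2+t^2))$. For $t\ge2$ the integrand is nonpositive. For $t<2$ we have $-\varphi(-t)\le\min\{1,qt\}\le\varphi(t)$, so the integrand is at most
$$\min\{1,qt\}\Pr[|G-G_i|\le4x^2t].$$

We claim that, for an absolute constant $C_2$,
$$
\frac{t^2}{s^2+t^2}\,\Pr[|G-G_i|\le4x^2t]\le\min\Big\{1,\sqrt{C_2x^2t/u}\Big\}.
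$$
If $\sigma x\ge u/2$, the first factor is at most $\sqrt{t/s}\le\sqrt{2x^2t/u}$. Otherwise, apply Lemma 2(c) to the other $d-1$ coordinates, whose scale is $b-\sigma x+\sigma^2(d-1)^2\ge u/8$. This proves the claim.

Put $\eta=C_2x^2/(qu)$ and rescale $t$ by $q$. We obtain
$$
-\mathbb E[I\xi_i]\le\frac{qs}\pi\int_0^\infty\min\{1,t\}\min\{1,\sqrt{\eta t}\}\,\frac{dt}{t^2}\le\frac{qs}\pi\,j(\eta),
$$
because the integral is always at most $4\sqrt\eta$, and equals $3+\log\eta$ for $\eta\ge1$. The function $x\mapsto j(C_2x^2/(qu))/x$ is nonincreasing. By (18), $-\mathbb E[IS]/q$ is at most the first term on the right of (4).

*The remainder.* Let $M_i=-\log(1+\xi_i)$ when this exceeds $1/4$, and $M_i=0$ otherwise. Put $M=\sum a_iM_i$. Jensen's inequality gives $-\log(1+S)\le\frac14+M$. If $S<-1/2$, the left side exceeds $1/2$, so $M>1/4$ and
$$-\log(1+S)\le2M\le8M^2.\tag{19}$$
If $S\ge-1/2$, then $\psi(S)\le S^2$. In all cases, $\psi(S)\le S^2+8M^2$.

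Let $C(q)$ denote constants that depend only on $q$. The density of $\delta_i/x_i$ is even and at most $\sigma/(\pi x_it^2)$. Both $|\varphi(t)+\varphi(-t)|$ and $\varphi(t)^2$ are at most $C(q)\min\{1,t^2\}$. As a function of $t=\delta_i/x_i$, the variable $M_i$ vanishes outside a compact subset of $(-2,0)$ and has only a logarithmic singularity at $-1$. Therefore
$$|\mathbb E\xi_i|+\mathbb E\xi_i^2+\mathbb EM_i+\mathbb EM_i^2\le C(q)\,\sigma/x_i .$$
By independence,
$$
\mathbb E[S^2+8M^2]\le C(q)\Big(\sum a_i^2\frac\sigma{x_i}+\theta^2\Big),\qquad\theta=\sum a_i\frac\sigma{x_i}.\tag{20}
$$
By (18) and (3), $\theta\le b/f\le r$ and $\theta^2\le r/d$.

It remains to bound the sum in (20). Rescale so that $f=1$, and let $\varepsilon'>0$. The indices with $a_i\le\varepsilon'$ contribute at most $\varepsilon'r$. The others have $x_i\ge(\varepsilon')^{1/q}\|m\|_q$. Hölder's inequality gives $1\le\|m\|_1^{q-2}\|m\|_q^q$, so these indices contribute at most
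$$
(\varepsilon')^{-1/q}\,\sigma\|m\|_1^{1-2/q}\le\varepsilon'b+B'\sigma\le\varepsilon'r+B''/d^2 .
$$
Here we used Young's inequality twice, together with $\sigma=\sqrt y/d$ and $r=b+y$. The constants $B',B''$ depend only on $q$ and $\varepsilon'$.

Choose $\varepsilon'$ small and then $B$ large. For $d\ge B$, the right side of (20) is at most $\varepsilon r+B/d^2$. With (17), this proves (4).

For (5), apply the same construction with $q=2$. If $J>\log2$, then (17) forces $S<-1/2$, and (19) gives $J\le8M^2$. The bound on (20) finishes the proof. ∎

### A.6 Proof of Lemma 7

Let $\delta=\log(\sigma'/\sigma)$. Then $|\delta|\le\ell$, $\mathbb E\delta=\ell(P-p_{\rm target})$, and $X'=X+\delta+J/2$. Hence
$$
V'-V\le Y:=-\tfrac12\min\{J,1\}+v\,(|X+\delta|-|X|),\qquad|Y|\le1 .
$$
There are three cases.

- If $\sigma\le e^{-2\ell}\bar\sigma$, then $X\le-\ell$ and $P\ge p_+$. Thus $\mathbb EY\le-v\ell(p_+-p_{\rm target})$.
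- If the state is inactive, then $\sigma>\bar\sigma$ and $X>\ell$. Thus $\mathbb EY\le-v\ell(p_{\rm target}-p_-)$.
- Otherwise the state is productive, and $\mathbb EY\le-\omega/2+v\ell\le-\omega/4$.

So $\mathbb EY\le-c\omega$ at every state. Since $\log f(m_n)\le V_0+\sum_{t<n}Y_t$, the strong law gives $A^{\sup}\ge c\omega$.

For $t<T$ we have $V_t\ge\log(f(m_0)/2)$. Bounding the last summand below by $-1$, we get
$$\sum_{t<\min\{n,T\}}Y_t\ge-\log2-v|X_0|-1 .$$
Taking expectations and letting $n\to\infty$ gives $c\omega\,\mathbb E\,T\le2+v|X_0|$. In the definition of $\mathcal T(H)$ the initial state has $\nu=1$, so (6) gives $|X_0|\le C+\frac12\log K$. ∎

### A.7 Proof of Lemma 9

*States with $r>1$.* By (3), such a state has $y\ge1/4$, and so $\nu=y/(b/f)\ge\sqrt{yd}\ge\sqrt d/2$. Lemma 2(b) gives $P\le Cd^{-1/16}$, so the state is inactive for large $d$. Moreover,
$$\mathbb E|\Delta\Lambda|\le P\log d,\qquad \mathbb EJ\le(P\,\mathbb EJ^2)^{1/2},$$
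and both bounds tend to zero as $d\to\infty$. This proves (7) and (9) for these states. It also shows that (5) holds at every state with $\hat r$ in place of $r$, after enlarging $B$.

*Proof of (7) for $r\le1$.* Lemma 5 and Corollary 3 give
$$
\mathbb E\log\frac{\|m\|_2}{\|m'\|_2}\ge\frac{\mathbb EG_+}{2f}\ge c_1r\,\mathbb I_{\rm act}+\frac\sigma{\pi f}\sum_ix_i\log^+\eta_i,\qquad\eta_i=\frac{x_i^2}{C_1u},
$$
where $c_1$ does not depend on $q$. The argument of $j$ in (4) is $\eta_i/k$, with $k=q/(C_1C_2)$. For $k\ge e^4$ and all $\eta\ge0$,
$$j(\eta/k)\le\log^+\eta+4/\sqrt k .$$
This is immediate for $\eta\le1$ and for $\eta\ge k$. Between these values it follows from the convexity of $4\sqrt{\eta/k}-\log\eta$ as a function of $\log\eta$.

Subtract (4), applied with $\varepsilon/2$. The logarithmic terms cancel, leaving
$$
\mathbb E\Delta\Lambda\ge c_1r\,\mathbb I_{\rm act}-\frac4{\pi\sqrt k}\cdot\frac bf-\frac\varepsilon2r-\frac B{d^2}.
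$$
Since $b/f\le r$, choosing $q$ large gives (7).

*Proof of (8).* Let $\tilde y=y/(1+y)$, so that $\tilde y\le\hat r$. After a failure, $\Delta\Psi=\log(1-\mu\tilde y)\le-\mu\tilde y$. After a success, $y'=\alpha_\uparrow^2e^Jy$, and therefore
$$\Delta\Psi\le2\alpha_\uparrow^2\tilde y+J\,\mathbb I\{J>\log2\}.$$
Put $c_2=\mu\nu_0/16$. Using (5) with $\hat r$ in place of $r$ and with $\varepsilon=c_2$,
$$
\mathbb E\Delta\Psi\le\big(2\alpha_\uparrow^2P-\mu(1-P)\big)\tilde y+c_2\hat r+B/d^2 .
$$
At an inactive state, $\nu>\nu_0$, so $r=y(1+1/\nu)\le2y/\nu_0$ and $\hat r\le4\tilde y/\nu_0$. By (2), the first term on the right is then at most $-2c_2\hat r$. At an active state it is at most $2\alpha_\uparrow^2\hat r$. Thus (8) holds with $C_3=2\alpha_\uparrow^2+2c_2$.

*Proof of (9) for $r\le1$.* Use (4) with $q=2$ and $\varepsilon=1$. Since $x_i^2\le f$ and $j(\eta)\le4+\log^+\eta$,
$$\mathbb EJ\le Cr\big(1+\log(1/r)\big)+C/d^2 .$$
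Finally, $r\log(1/r)=2r\log d+r\log(1/(rd^2))\le2r\log d+1/d^2$. ∎
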